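\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Ren}{R}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\Pt}{\mathcal P}
\newcommand{\La}{\mathcal L_a}
\newcommand{\Ls}{\mathcal L_s}
\newcommand{\cF}{\mathcal F}
\newcommand{\cU}{\mathcal U}
\newcommand{\cC}{\mathcal C}
\newcommand{\sfp}{\mathsf p}
\newcommand{\sfm}{\mathsf m}
\newcommand{\sfn}{\mathsf n}
\newcommand{\sfa}{\mathsf a}

\title[Optimal space-time LSI and hypercontractivity]{The Optimal Space-Time Log-Sobolev Inequality and the Exact Hypercontractive Exponent for Underdamped Langevin Dynamics}
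\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider underdamped Langevin dynamics with friction $\gamma$ and a convex potential whose spatial Gibbs measure satisfies a logarithmic Sobolev inequality (LSI) with constant $\rho$. Li and Lu proved a space-time LSI and Gross-type hypercontractivity for this class, with rates of order $\sqrt\rho$. We determine the optimal constants. Up to boundary terms, the space-time LSI holds with coefficient $a$ on the velocity Fisher information and $b/\rho$ on the action if and only if $a>3/2$ and $(a-3/2)(2b-1)\ge1$. For every friction, the semigroup contracts $L^p$ into $L^q$ when $0\le q-p$ and $q-1\le c_0\e^{\lambda_*t}(p-1)$, where $c_0$ is an absolute constant and
\[
\frac1{\lambda_*}=\frac{\gamma}{2\rho}+\frac1{\sqrt{(\gamma-\lambda_*)(2\gamma-\lambda_*)}} .
\]
No larger exponent is valid over the class, for any $\gamma$. The same $\lambda_*$ is the exact worst-case decay rate of the relative entropy and of every R\'enyi divergence of finite order $q>1$.
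\end{abstract}

\maketitle

\section{Introduction}

Nelson \cite{Nelson} found the exact range of exponents for which the Ornstein--Uhlenbeck semigroup contracts $L^p$ into $L^q$, and Gross \cite{Gross} traced this range to the logarithmic Sobolev inequality (LSI). If $\mu_x\propto\e^{-U}$ satisfies
\begin{equation}\label{eq:lsi}
\Ent_{\mu_x}(\varphi)\le\frac1{2\rho}\int\frac{|\nabla\varphi|^2}{\varphi}\ud\mu_x
\qquad\text{for all probability densities }\varphi,
\end{equation}
then the overdamped Langevin semigroup contracts $L^p$ into $L^q$ for $q-1\le\e^{2\rho t}(p-1)$, and the exponent $2\rho$ cannot be improved. In this paper we find the number that replaces $2\rho$ when the dynamics has inertia.

The underdamped Langevin equation on $\RR^d\times\RR^d$ is
\begin{equation}\label{eq:sde}
\mathrm dX_t=V_t\ud t,\qquad \mathrm dV_t=-\nabla U(X_t)\ud t-\gamma V_t\ud t+\sqrt{2\gamma}\ud B_t .
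\end{equation}
It preserves $\mu\propto\e^{-U(x)-|v|^2/2}$. Densities relative to $\mu$ evolve under
\[
\Pt_t=\e^{t(-\La+\gamma\Ls)},\qquad \La=v\cdot\nabla_x-\nabla U\cdot\nabla_v,\qquad \Ls=-\nabla_v^*\nabla_v,
\]
where $\nabla_v^*=-\operatorname{div}_v+v\,\cdot$. Entropy is dissipated only through $I_v(g)=\int|\nabla_vg|^2/g\ud\mu$, so the argument of Gross is not available. Hypocoercivity \cite{Villani} overcomes this degeneracy for convergence to equilibrium, and space-time Poincar\'e inequalities \cite{AAMN,CLW} give $L^2$ rates of the correct order for convex $U$. Wang \cite{Wang} obtained hypercontractivity by coupling, under a contraction hypothesis.

For convex $U$ satisfying \eqref{eq:lsi} and growth conditions, Lu \cite{Lu} proved entropy decay at a rate of order $\sqrt\rho$ by means of a Wasserstein corrector. Li and Lu \cite{LL1} then considered controlled paths
\begin{equation}\label{eq:path}
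(\partial_t+\La)g_t=\nabla_v^*(g_tA_t),\qquad \|A_t\|^2:=\int|A_t|^2g_t\ud\mu .
\end{equation}
They proved a space-time LSI, which bounds the time-averaged entropy by the averages of $I_v(g_t)$ and $\rho^{-1}\|A_t\|^2$, and deduced hypercontractivity and R\'enyi decay. Their sequel \cite{LL2} removes the growth and moment hypotheses of \cite{LL1}. It extends the space-time LSI to all time windows and to semiconvex potentials with a compatible Talagrand inequality, and it gives entropy decay at a rate of order $\min\{\gamma,\rho/\gamma\}$ for convex $U$. These results identify orders of magnitude but not the constants. For example, at $\gamma=\sqrt\rho$ the hypercontractive exponent of \cite{LL1} on its shortest window is about $0.0023\sqrt\rho$. We show that the true value is about $0.566\sqrt\rho$.

\subsection*{Main results}
Let $\cU_\rho$ be the class of smooth convex potentials, in any dimension, that satisfy \eqref{eq:lsi}. This is the class of \cite{LL1} without the Hessian-growth condition. All our extremal examples have bounded Hessian, so the results are also optimal in the class of \cite{LL1}.

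\medskip
\noindent(1) \textbf{Optimal space-time logarithmic Sobolev inequality.}
Write $H(t)=\Ent_\mu(g_t)$ and consider the inequality
\begin{equation}\label{eq:stlsi}
\int_0^TH\ud t\le a\int_0^TI_v(g_t)\ud t+\frac b\rho\int_0^T\|A_t\|^2\ud t+\frac{c_\partial}{\sqrt\rho}\bigl(H(0)+H(T)\bigr).
\end{equation}
Theorems \ref{thm:stlsi} and \ref{thm:opt-stlsi} show that it holds with some finite $c_\partial$, for all $T$, all $U\in\cU_\rho$ and all admissible paths, if and only if
\begin{equation}\label{eq:region}
a>\tfrac32\qquad\text{and}\qquad\bigl(a-\tfrac32\bigr)(2b-1)\ge1 .
\end{equation}
The limiting value $b=1/2$ is the constant in \eqref{eq:lsi}. In the boundary-free formulation of \cite{LL1}, where the constant is at least $98$, we obtain $2.6$ on the same windows, and no constant below $1+\sqrt3/2$ is possible.

\medskip
\noindent(2) \textbf{The exact hypercontractive exponent.}
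Define $\lambda_*=\lambda_*(\gamma,\rho)\in(0,2\gamma/3)$ by
\begin{equation}\label{eq:lambda}
\frac{\gamma\lambda_*}{2\rho}+\frac{\lambda_*}{\sqrt{(\gamma-\lambda_*)(2\gamma-\lambda_*)}}=1 .
\end{equation}
The left side increases from $0$, and its second term equals $1$ at $2\gamma/3$, so $\lambda_*$ is well defined. Theorem \ref{thm:hyper} gives an absolute constant $c_0>0$ such that, for all $\gamma>0$, $U\in\cU_\rho$ and $1<p\le q<\infty$,
\begin{equation}\label{eq:hyper}
\|\Pt_tf\|_{L^q(\mu)}\le\|f\|_{L^p(\mu)}\qquad\text{whenever}\qquad q-1\le c_0\,\e^{\lambda_*t}(p-1).
\end{equation}
Conversely, a contraction from $L^p$ to $L^q$ that holds throughout $\cU_\rho$ forces $q\le\e^{\lambda_*t}p$ (Theorem \ref{thm:opt-hyper}). Thus $\lambda_*$ is the exact exponent, for each friction and each fixed $p$.

\medskip
\noindent(3) \textbf{Exact R\'enyi and entropy decay.}
For a probability density $h$, let $\Ren_q(h)=\frac q{q-1}\log\|h\|_{L^q(\mu)}$ and $\Ren_1(h)=\Ent_\mu(h)$. By Corollary \ref{cor:renyi} and Theorem \ref{thm:opt-hyper}, for all $1\le q<\infty$ and $t\ge0$,
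\begin{equation}\label{eq:renyi}
\e^{-\lambda_*t}\le\sup_{U\in\cU_\rho}\ \sup_{0<\Ren_q(h)<\infty}\frac{\Ren_q(\Pt_th)}{\Ren_q(h)}\le\frac q{c_0}\,\e^{-\lambda_*t}.
\end{equation}

\subsection*{Implications and discussion}
Equation \eqref{eq:lambda} gives
\[
\Bigl(\frac3{2\gamma}+\frac\gamma{2\rho}\Bigr)^{-1}\le\lambda_*\le\min\Bigl\{\frac{2\gamma}3,\frac{2\rho}\gamma\Bigr\}.
\]
Hence $\lambda_*\sim2\gamma/3$ at low friction. At high friction $\gamma\lambda_*\to2\rho$, which is the exponent of Gross on the overdamped time scale. Numerically, the best friction is $\gamma\approx1.72\sqrt\rho$, where $\lambda_*\approx0.688\sqrt\rho$. The potential $\rho|x|^2/2$ is never extremal. Optimality refers to the whole class: the examples for \eqref{eq:renyi} depend on $t$, and their dimension is unbounded. We do not determine the best rate in a fixed dimension or the best value of $c_0$.

The upper bounds start from the comparison inequality of \cite{LL2}, recalled in Proposition \ref{prop:LL}. Instead of comparing the position law with $\mu_x$, we compare it with its proximal point in the sense of Jordan, Kinderlehrer and Otto \cite{JKO}. To reach $\lambda_*$, we first integrate the comparison inequality over the past and only then choose the comparison measure. This leads to a Lyapunov functional with memory. The passage to hypercontractivity uses the forward/backward interpolation of \cite{LL1}.

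The lower bounds come from the heavy-ball equation $\ddot z+\gamma\dot z+\nabla f(z)=0$, through the zero-temperature theorem of Chewi and Stromme \cite{CS}. For that equation, the exponent $2\gamma/3$ and the exact rates under strong convexity go back to Aujol, Dossal and Rondepierre \cite{ADR1}; see also \cite{PT2}. They also obtained the rate $(2-\sqrt2)\sqrt\rho$ for convex functions with quadratic growth \cite{ADR2}. Our construction uses smooth convex interpolation as in \cite{THG}. Mixtures of rotating geometric sequences appear as worst cases for the discrete heavy-ball method in \cite{PT1}. We have not found \eqref{eq:lambda} in this literature.

\section{Setting and preliminaries}

\begin{assumption}
The potential belongs to $\cU_\rho$: it is smooth and convex, $\e^{-U}$ is integrable, and $\mu_x$ satisfies \eqref{eq:lsi}.
\end{assumption}

Such a potential tends to $+\infty$ at infinity, so \eqref{eq:sde} does not explode. The operator $\Pt_t$ and its $L^2(\mu)$-adjoint $\Pt_t^*$ are Markov contractions on every $L^p(\mu)$, and they are conjugate under $v\mapsto-v$. By Talagrand's inequality \cite{OV}, measures of finite relative entropy have finite second moments.

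\begin{definition}
A pair $(g,A)$ on $[0,T]$ is \emph{admissible} if each $g_t$ is a probability density relative to $\mu$, the map $t\mapsto g_t\mu$ is narrowly continuous, \eqref{eq:path} holds in distributions, and
\[
\Ent_\mu(g_0)+\int_0^T\bigl(I_v(g_t)+\|A_t\|^2\bigr)\ud t<\infty .
\]
\end{definition}

Let $\cF(\sigma)$ be the entropy of a measure $\sigma$ on $\RR^d$ relative to $\mu_x$, and let $\nu_t$ be the position marginal of $g_t\mu$. We write
\[
H(t)=\Ent_\mu(g_t),\qquad F(t)=\cF(\nu_t),\qquad K(t)=H(t)-F(t),\qquad I(t)=I_v(g_t).
\]
Thus $K$ is the conditional velocity entropy, and $0\le2K\le I$ by the Gaussian LSI. For $\cF(\sigma)<\infty$, set $D_\sigma(t)=\frac12W_2^2(\nu_t,\sigma)$. Let $\xi_{t,\sigma}(x)=x-T_{t,\sigma}(x)$, where $T_{t,\sigma}$ is the Brenier map from $\nu_t$ to $\sigma$.

\begin{proposition}[{\cite[Theorems 1.1 and 4.1, Propositions 4.8 and A.1]{LL2}}]\label{prop:LL}
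Let $(g,A)$ be admissible. Then $H$ is absolutely continuous on $[0,T]$, with $\dot H=\int A_t\cdot\nabla_vg_t\ud\mu$. If $\cF(\sigma)<\infty$, then $D_\sigma\in C^1([0,T])$, with $\dot D_\sigma=\int v\cdot\xi_{t,\sigma}\,g_t\ud\mu$, and in distributions
\begin{equation}\label{eq:comparison}
\ddot D_\sigma\le2K-F+\cF(\sigma)+\int A_t\cdot\xi_{t,\sigma}\,g_t\ud\mu .
\end{equation}
If $\Ent_\mu(h)<\infty$, then $g_t=\Pt_th$ is admissible with $A_t=-\gamma\nabla_v\log g_t$.
\end{proposition}

Gaussian integration by parts shows that $\dot D_\sigma=\int\xi_{t,\sigma}\cdot\nabla_vg_t\ud\mu$ for a.e.\ $t$. The conditional mean velocity has $L^2(\nu_t)$-norm at most $\sqrt{2K}$ \cite[(2.5)]{LL2}. Therefore
\begin{equation}\label{eq:speed}
|\dot D_\sigma|\le\sqrt{2K}\,W_2(\nu_t,\sigma),\qquad W_2(\nu_r,\nu_t)\le\int_r^t\sqrt{2K}\quad(r\le t).
\end{equation}

For $s>0$ define the Moreau--Yosida envelope
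\[
\cF_s(\nu)=\min_\sigma\Bigl\{\cF(\sigma)+\frac1{2s}W_2^2(\nu,\sigma)\Bigr\}.
\]
The minimum is attained by lower semicontinuity and tightness. The minimizer $J_s\nu$ is unique by strict convexity of $\cF$ under mixtures. The next lemma is the Wasserstein form of a known estimate for the proximal point method; compare \cite{CCSW}.

\begin{lemma}\label{lem:prox}
If $\cF(\nu)<\infty$, then $(1+\rho s)^2\cF(J_s\nu)\le(1+\rho s)\cF_s(\nu)\le\cF(\nu)$.
\end{lemma}

\begin{proof}
Put $w=W_2(\nu,J_s\nu)$. The metric slope of $\cF$ at $J_s\nu$ is at most $w/s$, and its square is the Fisher information \cite[Lemma 3.1.3 and Theorem 10.4.9]{AGS}. So \eqref{eq:lsi} gives $2\rho\cF(J_s\nu)\le w^2/s^2$, which is the first inequality. By \cite[Theorem 3.1.4]{AGS}, $\cF_s(\nu)$ is locally Lipschitz in $s$, and
\[
\partial_s\cF_s(\nu)=-\frac{w^2}{2s^2}=-\frac{\cF_s(\nu)-\cF(J_s\nu)}s\le-\frac\rho{1+\rho s}\cF_s(\nu).
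\]
Hence $(1+\rho s)\cF_s(\nu)$ is nonincreasing in $s$. Since $\cF_s\le\cF$, the second inequality follows on comparing with $s\downarrow0$.
\end{proof}

For an admissible pair and a fixed $s$, set
\begin{equation}\label{eq:defG}
\sigma_t=J_s\nu_t,\qquad Y(t)=\cF(\sigma_t),\qquad R(t)=D_{\sigma_t}(t),\qquad G(t)=sY(t)+R(t)=s\cF_s(\nu_t).
\end{equation}
Then $G=\min_\sigma\{s\cF(\sigma)+D_\sigma\}$. Since $K$ and $R\le sF$ are bounded, \eqref{eq:speed} shows that $G$ is Lipschitz. The functions $R=-s^2\partial_s\cF_s(\nu_t)$ and $Y$ are measurable. At an interior point of differentiability $t$, the function $s\cF(\sigma_t)+D_{\sigma_t}(\cdot)$ touches $G$ from above. Hence, for a.e.\ $t$,
\begin{equation}\label{eq:envelope}
\dot G(t)=\dot D_\sigma(t)\big|_{\sigma=\sigma_t},\qquad|\dot G|\le2\sqrt{KR}.
\end{equation}

\section{Space-time logarithmic Sobolev inequality}

We first bound the difference between the position entropy and its envelope.

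\begin{proposition}\label{prop:gap}
For every admissible pair, $s>0$ and $0\le t_0<t_1\le T$,
\[
\int_{t_0}^{t_1}\bigl(F-\cF_s(\nu_t)\bigr)\ud t\le\int_{t_0}^{t_1}\Bigl(2K+\frac s2\|A_t\|^2\Bigr)\ud t+\sqrt{\frac s{1+\rho s}}\,\bigl(H(t_0)+H(t_1)\bigr).
\]
\end{proposition}

\begin{proof}
Let $\Psi=2K-F+\frac s2\|A_t\|^2\in L^1(0,T)$. The last term of \eqref{eq:comparison} is at most $D_\sigma/s+\frac s2\|A_t\|^2$. Thus every function $\Phi=s\cF(\sigma)+D_\sigma$ satisfies $\ddot\Phi\le\Phi/s+\Psi$.

Fix a solution $w$ of $\ddot w=w/s+\Psi$. Testing against $r\mapsto\sinh((\tau-|r-t|)_+/\sqrt s)$ gives
\[
(\Phi-w)(t+\tau)+(\Phi-w)(t-\tau)\le2\cosh(\tau/\sqrt s)\,(\Phi-w)(t)
\]
whenever $[t-\tau,t+\tau]\subset(0,T)$. Choosing $\sigma=\sigma_t$ shows that $G-w$ obeys the same inequality. Integrate it against a nonnegative test function, divide by $\tau^2$ and let $\tau\downarrow0$. This yields $\ddot G\le G/s+\Psi$ in distributions. So for a.e.\ $t_0<t_1$,
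\[
\dot G(t_1)-\dot G(t_0)\le\int_{t_0}^{t_1}\bigl(\cF_s(\nu_t)+\Psi\bigr)\ud t .
\]
Lemma \ref{lem:prox} gives $R\le sF/(1+\rho s)$, so $|\dot G|\le\sqrt{s/(1+\rho s)}\,H$ by \eqref{eq:envelope}. The claim follows for a.e.\ endpoints, and then for all endpoints by continuity of $H$.
\end{proof}

\begin{theorem}[Space-time LSI]\label{thm:stlsi}
Let $U\in\cU_\rho$, and let $(a,b)$ satisfy \eqref{eq:region}. Then \eqref{eq:stlsi} holds with $c_\partial=\sqrt{a-1/2}$ for every $T>0$ and every admissible pair.
\end{theorem}

\begin{proof}
We may assume $(a-3/2)(2b-1)=1$. Take $\rho s=2b-1$, so that $(1+\rho s)/(\rho s)=a-1/2$. By Lemma \ref{lem:prox}, $F\le(a-1/2)(F-\cF_s(\nu_t))$. Moreover,
\[
\Bigl(a-\frac12\Bigr)\frac s2=\frac b\rho,\qquad\Bigl(a-\frac12\Bigr)\sqrt{\frac s{1+\rho s}}=\frac{c_\partial}{\sqrt\rho}.
\]
Apply Proposition \ref{prop:gap}, add $\int_0^TK$ to both sides, and use $2K\le I$.
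\end{proof}

Let $\Ent_{\bar\mu_T}(g)$ and $I_{v,T}(g)$ be the time averages of $H$ and $I$. Let $\mathcal A_T(g)$ be the infimum of $\frac1T\int_0^T\|A_t\|^2\ud t$ over all $A$ for which $(g,A)$ is admissible.

\begin{corollary}[Boundary-free form]
With the constants of Theorem \ref{thm:stlsi},
\[
\Bigl(1-\frac{2c_\partial}{T\sqrt\rho}\Bigr)\Ent_{\bar\mu_T}(g)\le aI_{v,T}(g)+\frac b\rho\mathcal A_T(g)+c_\partial\sqrt{I_{v,T}(g)\mathcal A_T(g)/\rho}.
\]
In particular, $\Ent_{\bar\mu_T}(g)\le2.6\,[I_{v,T}(g)+\rho^{-1}\mathcal A_T(g)]$ when $T\ge36\rho^{-1/2}$.
\end{corollary}

\begin{proof}
In \eqref{eq:stlsi}, use $H(0)+H(T)=\frac2T\int_0^TH+\int_0^T(\frac{2t}T-1)\dot H$ and $|\dot H|\le\sqrt I\,\|A_t\|$. For the last claim take $(a,b)=(2,3/2)$. The quadratic form on the right then has largest eigenvalue $(7+\sqrt7)/4<2.412$, and $1-\sqrt6/36>0.931$.
\end{proof}

\section{The controlled entropy estimate}\label{sec:controlled}

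The field $u_t=A_t+\gamma\nabla_v\log g_t$ measures the departure of an admissible pair from the Langevin flow. The following estimate is the main step toward \eqref{eq:hyper}.

\begin{proposition}\label{prop:controlled}
There is an absolute constant $C_0\ge2$ such that, for every $U\in\cU_\rho$, every $\gamma>0$ and every admissible pair,
\[
H(T)\le C_0\Bigl(\e^{-\lambda_*T}H(0)+\frac1{4\gamma}\int_0^T\|u_t\|^2\ud t\Bigr).
\]
\end{proposition}

The change of variables $(t,x)\mapsto(\gamma t,\gamma x)$ replaces $(\gamma,\rho)$ by $(1,\rho/\gamma^2)$ and leaves the statement unchanged. We therefore take $\gamma=1$ and put
\begin{equation}\label{eq:parameters}
\lambda=\lambda_*(1,\rho),\qquad\beta=1-\frac\lambda2,\qquad\omega=\sqrt{2\beta(1-\lambda)},\qquad\vartheta=\frac\lambda{2\rho}=1-\frac\lambda\omega .
\end{equation}
The last equality is \eqref{eq:lambda}. Note that $0<\lambda<\frac23<\omega<\sqrt2$. We use \eqref{eq:defG} with $s=2/\omega$. Then $(1+\rho s)^{-1}=\vartheta$, and Lemma \ref{lem:prox} reads
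\begin{equation}\label{eq:proxbounds}
Y\le\vartheta^2F,\qquad G\le s\vartheta F .
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:controlled}]
The symbol $\lesssim$ hides absolute constants. Set
\[
J=\int_0^T\|u_t\|^2\ud t,\qquad N=\e^{\lambda T}J,\qquad M=\max_{[0,T]}\e^{\lambda t}H(t).
\]
It suffices to prove $M\lesssim H(0)+N$.

\medskip
\noindent\emph{Step 1: a weighted dissipation bound.}
Proposition \ref{prop:LL} gives
\begin{equation}\label{eq:Hdot}
\dot H\le-I+\|u_t\|\sqrt I .
\end{equation}
By Young's inequality, $H(T)+\int_t^TI\lesssim H(t)+J$. Since $\|A_t\|^2\le2\|u_t\|^2+2I$, the same bound holds for the integral of $\|A\|^2$ over $[t,T]$. Next,
\[
F-\cF_{2s}(\nu_t)\ge\Bigl(Y+\frac Rs\Bigr)-\Bigl(Y+\frac R{2s}\Bigr)=\frac R{2s}.
\]
Proposition \ref{prop:gap} with parameter $2s$ therefore gives $\int_t^T(I+R)\lesssim\e^{-\lambda t}M+J$. Writing $\e^{2\lambda t}=1+\int_0^t2\lambda\e^{2\lambda r}\ud r$ and using Fubini's theorem, we obtain
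\begin{equation}\label{eq:weighted}
\int_0^T\e^{2\lambda t}(I+R)\ud t\lesssim\e^{\lambda T}(M+N).
\end{equation}

\medskip
\noindent\emph{Step 2: a first-order inequality with memory.}
For fixed $\sigma$, \eqref{eq:comparison} becomes
\[
\ddot D_\sigma+\dot D_\sigma\le2K-F+\cF(\sigma)+\|u_t\|\,W_2(\nu_t,\sigma).
\]
Define
\[
Z(t)=\int_0^t\e^{r-t}(F-2K)(r)\ud r,\qquad\text{so that}\qquad\dot Z=F-2K-Z.
\]
Integrating against $\e^r$ over $[0,t]$ gives, for every $t$ and every $\sigma$,
\[
\dot D_\sigma(t)\le\cF(\sigma)-Z(t)+\e^{-t}\dot D_\sigma(0)+\int_0^t\e^{r-t}\|u_r\|\,W_2(\nu_r,\sigma)\ud r .
\]
Now choose $\sigma=\sigma_t$. By \eqref{eq:speed}, $W_2(\nu_r,\sigma_t)\le w(r,t):=\sqrt{2R(t)}+\int_r^t\sqrt{2K}$. With \eqref{eq:envelope} we get, for a.e.\ $t$,
\begin{equation}\label{eq:firstorder}
\dot G\le Y-Z+E,
\end{equation}
where $E=E_0+E_1$ and
\[
E_0(t)=\e^{-t}\sqrt{2H(0)}\,w(0,t),\qquad E_1(t)=\int_0^t\e^{r-t}\|u_r\|\,w(r,t)\ud r .
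\]

Since $K,R\lesssim H$, we have $w(r,t)\lesssim\sqrt M\,\e^{-\lambda r/2}(1+t-r)$. As $\lambda<2/3$, this and the Cauchy--Schwarz inequality give
\[
\e^{\lambda t}E_0(t)\lesssim\sqrt{H(0)M}\,(1+t)\e^{-t/3},\qquad\e^{\lambda t}E_1(t)\lesssim\sqrt{MN}.
\]
To integrate $E_1$, let $\bar u(t)=\int_0^t\e^{r-t}\|u_r\|\ud r$. Then $\int_0^T\bar u^2\le J$ and
\[
E_1(t)=\sqrt{2R(t)}\,\bar u(t)+\int_0^t\e^{r-t}\sqrt{2K(r)}\,\bar u(r)\ud r .
\]
By Fubini's theorem and \eqref{eq:weighted},
\[
\int_0^T\e^{\lambda t}E_1\ud t\le\int_0^T\e^{\lambda t}\bigl(\sqrt{2R}+3\sqrt I\bigr)\bar u\ud t\lesssim\sqrt{N(M+N)}.
\]
The same bound holds for $\int_0^T\e^{\lambda t}\|u_t\|\sqrt I\ud t$. Altogether,
\begin{equation}\label{eq:errors}
\sup_{[0,T]}\e^{\lambda t}E+\int_0^T\e^{\lambda t}\bigl(E+\|u_t\|\sqrt I\bigr)\ud t\lesssim\sqrt{(H(0)+N)(M+N)}.
\end{equation}

\medskip
\noindent\emph{Step 3: the Lyapunov functional.}
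Let
\[
L=H-\beta Z+\frac{\omega^2}2G .
\]
By \eqref{eq:Hdot}, \eqref{eq:firstorder} and $2K\le I$,
\begin{align*}
\dot L+\lambda L\le{}&(\lambda+2\beta-2)K+\Bigl(\beta(1-\lambda)-\frac{\omega^2}2\Bigr)Z+(\lambda-\beta)F+\frac{\omega^2}2(Y+\lambda G)\\
&+\frac{\omega^2}2E+\|u_t\|\sqrt I .
\end{align*}
The coefficients of $K$ and $Z$ vanish by \eqref{eq:parameters}. Since $\lambda s=2(1-\vartheta)$, the bounds \eqref{eq:proxbounds} give
\[
\frac{\omega^2}2(Y+\lambda G)\le\frac{\omega^2}2\bigl(1-(1-\vartheta)^2\bigr)F=\frac{\omega^2-\lambda^2}2F=(\beta-\lambda)F .
\]
Hence
\begin{equation}\label{eq:Ldot}
\dot L+\lambda L\le E+\|u_t\|\sqrt I,\qquad L(0)\le(1+\omega)H(0).
\end{equation}

\medskip
\noindent\emph{Step 4: coercivity.}
By \eqref{eq:firstorder}, \eqref{eq:envelope} and $\beta\le1$, for a.e.\ $t$,
\[
L+E\ge K+(F-Y)+\omega Y+\frac{\omega^2}2R-2\beta\sqrt{KR}.
\]
We have $F-Y\ge R/s=\omega R/2$. Also $\omega^2/2=\beta^2-\beta\lambda/2$ and $\beta\lambda/2\le2/9\le\omega/3$. Thus
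\[
\frac56(F-Y)+\frac{\omega^2}2R\ge\Bigl(\beta^2+\frac\omega{12}\Bigr)R\ge\frac{19}{18}\beta^2R .
\]
Since $2\beta\sqrt{KR}\le\frac{18}{19}K+\frac{19}{18}\beta^2R$, it follows that
\[
L+E\ge\frac1{19}K+\frac16(F-Y)+\frac23Y\ge\frac H{19}.
\]
Integrate \eqref{eq:Ldot} against $\e^{\lambda t}$, and use \eqref{eq:errors} and the continuity of $H$. We obtain
\[
M\lesssim H(0)+\sqrt{(H(0)+N)(M+N)} .
\]
Since $M$ is finite, this implies $M\lesssim H(0)+N$.
\end{proof}

\section{Hypocoercive hypercontractivity}

Write $\|\Pt_t\|_{p\to q}$ for the operator norm from $L^p(\mu)$ to $L^q(\mu)$, and $p'$ for the conjugate exponent. Duality and velocity reversal give
\begin{equation}\label{eq:duality}
\|\Pt_t\|_{p\to q}=\|\Pt_t\|_{q'\to p'} .
\end{equation}
We first treat exponents near $1$, by the interpolation of \cite[Section 4]{LL1}.

\begin{lemma}\label{lem:nearone}
Let $1<p\le q<\infty$. If $q'\ge C_0$ and $p'/q'\le\e^{\lambda_*T}/C_0$, then $\|\Pt_T\|_{p\to q}\le1$.
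\end{lemma}

\begin{proof}
Let each of $\varphi,\psi$ be a positive constant plus a nonnegative function in $C_c^\infty$, normalized by $\|\varphi\|_{L^p}=\|\psi\|_{L^{q'}}=1$. By density and positivity, it suffices to show that $\mathcal Z:=\int\psi\,\Pt_T\varphi\ud\mu\le1$. Put
\[
\varphi_t=\Pt_t\varphi,\qquad\psi_t=\Pt_{T-t}^*\psi,\qquad g_t=\varphi_t\psi_t/\mathcal Z .
\]
These functions lie between positive constants, are continuous in $t$, and are smooth for $0<t<T$ by H\"ormander's theorem.

All integrations by parts below use the cutoffs $\chi_n=\chi((U+|v|^2/2)/n)$, where $\chi\in C_c^\infty(\RR)$ equals $1$ near $0$. They have compact support and satisfy $\La\chi_n=0$ and $|\nabla_v\chi_n|=O(n^{-1/2})$. Testing the equations for $\varphi_t,\psi_t$ against $\chi_n^2\varphi_t,\chi_n^2\psi_t$ shows that $\nabla_v\varphi_t,\nabla_v\psi_t\in L^2(\mathrm dt\ud\mu)$. The cutoff errors then vanish as $n\to\infty$, without any growth condition on $U$.

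The product rule gives \eqref{eq:path} with $A_t=\gamma\nabla_v\log(\psi_t/\varphi_t)$. So $(g,A)$ is admissible and $u_t=2\gamma\nabla_v\log\psi_t$. Using $(\partial_t+\La)\psi_t=-\gamma\Ls\psi_t$, we find
\begin{align*}
\frac{\mathrm d}{\mathrm dt}\int g_t\log\psi_t\ud\mu
&=\int g_tA_t\cdot\nabla_v\log\psi_t\ud\mu+\frac\gamma{\mathcal Z}\int\nabla_v\varphi_t\cdot\nabla_v\psi_t\ud\mu\\
&=\gamma\int g_t|\nabla_v\log\psi_t|^2\ud\mu=\frac{\|u_t\|^2}{4\gamma}.
\end{align*}
Since $H(0)=\int g_0\log(\varphi\psi_0)\ud\mu-\log\mathcal Z$, it follows that
\[
\log\mathcal Z=\int g_0\log\varphi\ud\mu+\int g_T\log\psi\ud\mu-H(0)-\frac1{4\gamma}\int_0^T\|u_t\|^2\ud t .
\]
By the variational formula for entropy, the first two integrals are at most $H(0)/p$ and $H(T)/q'$. Thus
\[
\log\mathcal Z\le\frac{H(T)}{q'}-\frac{H(0)}{p'}-\frac1{4\gamma}\int_0^T\|u_t\|^2\ud t ,
\]
and the right side is nonpositive by Proposition \ref{prop:controlled}.
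\end{proof}

\begin{theorem}[Hypercontractivity]\label{thm:hyper}
There is an absolute constant $c_0\in(0,1/C_0]$ such that \eqref{eq:hyper} holds for all $\gamma,\rho>0$, $U\in\cU_\rho$, $t\ge0$ and $1<p\le q<\infty$.
\end{theorem}

\begin{proof}
Let $p_0=C_0/(C_0-1)\le2$, so that $p_0'=C_0$. We bound the time needed to pass from $p$ to $q$ in three ranges.

If $q\le p_0$, then $q'\ge C_0$ and $p'/q'\le(q-1)/(p-1)$. By Lemma \ref{lem:nearone}, the time
\[
\lambda_*^{-1}\Bigl(\log\frac{q-1}{p-1}+\log C_0\Bigr)
\]
suffices. If $p\ge C_0$, the same time suffices by \eqref{eq:duality}, because $(p'-1)/(q'-1)=(q-1)/(p-1)$.

For the middle range, let $T_0=\lambda_*^{-1}\log(2C_0)$. Lemma \ref{lem:nearone} shows that $\Pt_{T_0}$ contracts $L^{(2C_0)'}$ into $L^{p_0}$. The ratio $r_0=p_0/(2C_0)'>1$ is an absolute constant. By Riesz--Thorin interpolation with $L^\infty$, we have $\|\Pt_{T_0}\|_{p\to r_0p}\le1$ for all $p\ge p_0$. Hence there is an absolute integer $n_0$ such that the time $n_0T_0$ suffices whenever $p_0\le p\le q\le C_0$.

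In general, split $[p,q]$ at $p_0$ and $C_0$ and compose the estimates. The total time is at most
\[
\lambda_*^{-1}\Bigl(\log\frac{q-1}{p-1}+\log\frac1{c_0}\Bigr),\qquad c_0=C_0^{-2}(2C_0)^{-n_0}.
\]
For any remaining time, use that $\Pt_t$ contracts $L^q$.
\end{proof}

\begin{corollary}[R\'enyi and entropy decay]\label{cor:renyi}
For $U\in\cU_\rho$, $1\le q<\infty$ and every probability density $h$,
\[
\Ren_q(\Pt_th)\le\frac q{c_0}\,\e^{-\lambda_*t}\Ren_q(h).
\]
\end{corollary}

\begin{proof}
For $q=1$, use Proposition \ref{prop:controlled} with $u=0$. For $q>1$, a contraction from $L^p$ to $L^q$ gives
\begin{equation}\label{eq:renyistep}
\Ren_q(\Pt_th)\le\frac{q'}{p'}\Ren_p(h).
\end{equation}
If $c_0\e^{\lambda_*t}\ge1$, take $p-1=(q-1)\e^{-\lambda_*t}/c_0$ and use $\Ren_p\le\Ren_q$. Otherwise the claim follows from $\Ren_q(\Pt_th)\le\Ren_q(h)$.
\end{proof}

\section{Optimality of the constants}

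We prescribe a deterministic trajectory, construct a convex function with the required values and gradients along it, and then lower the temperature.

\subsection{Model functions and the zero-temperature limit}
Call $f:\RR^d\to\RR$ a \emph{model function} if, for some $\varepsilon>0$, it is convex, has a $1/\varepsilon$-Lipschitz gradient, equals $|y|^2/(2\varepsilon)$ near $0$, and satisfies the Polyak--\L{}ojasiewicz (PL) inequality
\[
|\nabla f|^2\ge2\rho''f\qquad\text{for some }\rho''>\rho .
\]
A \emph{descent set} is a compact set $\cC\subset\RR^d\times[0,\infty)$ that is a union of graphs $\{(y(r),r):0\le r\le r_0\}$ of $1$-Lipschitz curves with $y(0)=0$.

\begin{lemma}[Interpolation]\label{lem:interp}
Fix $\rho_1>\rho$ and a continuous function $\bar r:[0,T]\to(0,\infty)$, and set $e=\rho_1\bar r^2/2$. The following holds for all $\delta>0$ that are small enough in terms of $\rho,\rho_1,\bar r$. Let $z,\sfp:[0,T]\to\RR^d$ be continuous, let $\cC$ be a descent set, and put
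\[
\ell_t(y)=e(t)+\sfp(t)\cdot(y-z(t)).
\]
Suppose that, for some $c>0$ and all $t,t'\in[0,T]$:
\begin{enumerate}
\item[(a)] $e(t')-\ell_t(z(t'))\ge c\,|\sfp(t)-\sfp(t')|^2$;
\item[(b)] $\ell_t(y)<\frac{\rho_1}2(r+\delta)^2$ for all $(y,r)\in\cC$;
\item[(c)] $(y,\bar r(t))\in\cC$ for some $y$ with $|z(t)-y|\le\delta$.
\end{enumerate}
Then there are a model function $f$ and a number $e_0\in[0,\rho_1\delta^2/2]$ such that $f(z(t))=e(t)-e_0$ and $\nabla f(z(t))=\sfp(t)$ on $[0,T]$.
\end{lemma}

\begin{proof}
Fix $\rho'\in(\rho,\rho_1)$ and $\eta\in(0,1)$ with $1-\eta/2>\sqrt{\rho'/\rho_1}$. By (c), for each $t$ there is $(y,r)\in\cC$ with $r=(1-\eta)\bar r(t)$ and $|z(t)-y|\le\eta\bar r(t)+\delta$. For this point,
\begin{equation}\label{eq:descent}
e(t)-\frac{\rho_1}2(r+\delta)^2-\sqrt{2\rho'e(t)}\,|z(t)-y|\ge\rho_1\eta\,\bar r(t)^2\Bigl(1-\frac\eta2-\sqrt{\rho'/\rho_1}\Bigr)-O(\delta).
\end{equation}
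We take $\delta$ so small that the right side has a positive lower bound on $[0,T]$.

By (b) at $(0,0)\in\cC$, we can choose $e_0\in[0,\rho_1\delta^2/2)$ with $e_0>\max_t\ell_t(0)$. For small $\varepsilon>0$, let $\mathcal G\subset\RR^d\times\RR$ be the compact set of points of the three types
\[
(0,e_0),\qquad\Bigl(y,\frac{\rho_1}2(r+\delta)^2\Bigr)\ \text{with }(y,r)\in\cC,\qquad\Bigl(z(t)-\varepsilon\sfp(t),\,e(t)-\frac\varepsilon2|\sfp(t)|^2\Bigr).
\]
Define
\[
\hat f(y)=\min\{w-e_0:(y,w)\in\operatorname{conv}\mathcal G\},\qquad f(x)=\min_y\Bigl\{\hat f(y)+\frac{|x-y|^2}{2\varepsilon}\Bigr\},
\]
with $\min\emptyset=+\infty$. Then $f$ is convex and has a $1/\varepsilon$-Lipschitz gradient. A point $y$ is the minimizer for $x$ exactly when $(x-y)/\varepsilon\in\partial\hat f(y)$, and then $\nabla f(x)=(x-y)/\varepsilon$.

For small $\varepsilon$, the affine function $\ell_t+\frac\varepsilon2|\sfp(t)|^2$ lies below all points of the first two types, by (b) and the choice of $e_0$. The point of the third type with index $t'$ lies above it by
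\[
e(t')-\ell_t(z(t'))-\frac\varepsilon2|\sfp(t)-\sfp(t')|^2 .
\]
This is nonnegative by (a), and zero for $t'=t$. Hence $\sfp(t)\in\partial\hat f(z(t)-\varepsilon\sfp(t))$, and $f$ has the stated values and gradients.

By \eqref{eq:descent}, for small $\varepsilon$, each point $(y,w)$ of the third type admits a point $(y',w')$ of the second type with
\begin{equation}\label{eq:descent2}
w-w'>\sqrt{2\rho'w}\,|y-y'| .
\end{equation}
In particular, all points of $\mathcal G$ except the first have height at least $\rho_1\delta^2/2>e_0$. So $\hat f(0)=0$ and $\hat f(y)\ge c'|y|$ for some $c'>0$. This gives $f(x)=|x|^2/(2\varepsilon)$ near $0$.

It remains to prove the PL inequality. Let $\zeta\in\partial\hat f(y)$, and write $(y,\hat f(y)+e_0)$ as a convex combination, with positive weights, of points $(y_i,w_i)\in\mathcal G$. The supporting hyperplane with slope $\zeta$ contains each of these points. We claim that $|\zeta|^2\ge2\rho'(w_i-e_0)$.
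\begin{itemize}
\item For the first type there is nothing to prove.
\item For the third type, the claim follows from \eqref{eq:descent2}.
\item A point of the second type on the hyperplane has $r>0$, because the point with $r=0$ lies strictly above $(0,e_0)$. Moving down its $1$-Lipschitz curve gives $|\zeta|\ge\rho_1(r+\delta)$, that is, $|\zeta|^2\ge2\rho_1w_i$.
\end{itemize}
Averaging gives $|\zeta|^2\ge2\rho'\hat f(y)$. Therefore $f\le\frac12(1/\rho'+\varepsilon)|\nabla f|^2$, and $1/\rho'+\varepsilon<1/\rho$ for small $\varepsilon$.
\end{proof}

We use the following theorem of Chewi and Stromme \cite[Theorem 1]{CS}. Suppose that $f\in C^2(\RR^d)$ has a unique minimizer, that $\Delta f\le C(1+|\nabla f|^2)$, and that $|\nabla f|^2\ge2\rho''(f-\min f)$. Then, for each $\rho<\rho''$ and all large $N$, the probability measure proportional to $\e^{-Nf}$ satisfies the LSI with constant $N\rho$.

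\begin{lemma}[Zero-temperature limit]\label{lem:cold}
Let $f$ be a model function, let $z\in C^2([0,T];\RR^d)$, and set $\mathcal E(t)=f(z(t))+\frac12|\dot z(t)|^2$. For large $N$ there are potentials $U_N\in\cU_\rho$ on $\RR^d$, with bounded Hessians, that have the following properties as $N\to\infty$.
\begin{enumerate}
\item[(i)] There are admissible pairs for $U_N$ such that, uniformly on $[0,T]$,
\[
H/N\to\mathcal E,\qquad I/N\to|\dot z|^2,\qquad\|A_t\|^2/N\to|\ddot z+\nabla f(z)|^2 .
\]
\item[(ii)] If $\ddot z+\gamma\dot z+\nabla f(z)=0$, there are probability densities $h_N$ such that
\[
\frac1N\log\|h_N\|_\infty\to\mathcal E(0),\qquad\liminf\frac1N\Ent_\mu(\Pt_Th_N)\ge\mathcal E(T).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Convolve $f$ with a radial mollifier supported in the ball of radius $\eta$, and subtract the value at $0$. Call the result $f^\eta$. It is smooth and convex, its Hessian is at most $1/\varepsilon$, and $|\nabla f^\eta-\nabla f|\le\eta/\varepsilon$. For small $\eta$ it equals $f$ on a fixed ball around $0$. Also $f^\eta\le f$ everywhere, since convolution raises $f$ by at most the amount it does at $0$. Outside that ball $|\nabla f|$ is bounded below. So for small $\eta$, $f^\eta$ satisfies the PL inequality with a constant larger than $\rho$.

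By the theorem just quoted and a dilation, $U_N(x)=Nf^{\eta_N}(x/\sqrt N)$ belongs to $\cU_\rho$ if $\eta_N\to0$ slowly enough. The PL inequality implies quadratic growth \cite[Proposition 6]{CS}, so
\begin{equation}\label{eq:quadratic}
\frac\rho2|x|^2\le U_N(x)\le\frac{|x|^2}{2\varepsilon}.
\end{equation}
In particular, the logarithms of the normalizing constants of $\mu$ are bounded in $N$.

For (i), let $g_t\mu$ be the Gaussian law with mean $\sqrt N(z(t),\dot z(t))$ and identity covariance. The harmonic flow preserves the standard Gaussian, so \eqref{eq:path} holds with
\[
A_t(x,v)=\nabla U_N(x)+\sqrt N\,\ddot z(t)-\bigl(x-\sqrt N z(t)\bigr).
\]
Here $\nabla_v\log g_t=\sqrt N\dot z(t)$ and $H=\int(U_N+|v|^2/2)g_t\ud\mu+O(1)$. The three limits follow from the uniform Hessian bound.

For (ii), let $h_N\mu$ be uniform on the unit ball centered at $\sqrt N(z(0),\dot z(0))$. The first limit is immediate. The process $(X_t,V_t)/\sqrt N$ has a uniformly Lipschitz drift that converges to the heavy-ball vector field, and its noise tends to zero. By Gr\"onwall's lemma it converges in probability to $(z,\dot z)$. For $0<\theta<1$,
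\[
\Ent_\mu(\Pt_Th_N)\ge\theta\,\mathbb E\Bigl[U_N(X_T)+\frac{|V_T|^2}2\Bigr]-\log\int\e^{\theta(U_N+|v|^2/2)}\ud\mu .
\]
The last term is bounded in $N$ by \eqref{eq:quadratic}. Divide by $N$, apply Fatou's lemma, and let $\theta\uparrow1$.
\end{proof}

\subsection{Optimality of the space-time LSI}

\begin{theorem}\label{thm:opt-stlsi}
Suppose that \eqref{eq:stlsi} holds for all $U\in\cU_\rho$ on $\RR^3$ with bounded Hessian and all admissible pairs, either for all $T$ with a fixed finite $c_\partial$, or for one $T$ with $c_\partial=0$. Then $(a,b)$ satisfies \eqref{eq:region}.
\end{theorem}

\begin{proof}
Fix $\rho_1>\rho$ and $\vartheta\in\RR$, and let $\kappa=\frac{\rho_1}2(1-\vartheta)^2$. In $\RR\times\mathbb C$ take $\bar r\equiv1$ and
\[
z(t)=\Bigl(1,\frac{\sqrt\kappa}n\e^{int}\Bigr),\qquad\sfp(t)=\bigl(\rho_1\vartheta,\sqrt\kappa\,n\e^{int}\bigr),\qquad\cC=\{((r,0),r):0\le r\le1\}.
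\]
Then
\[
e(t')-\ell_t(z(t'))=\frac{|\sfp(t)-\sfp(t')|^2}{2n^2},\qquad\ell_t(r,0)=\frac{\rho_1}2(2\vartheta r-\vartheta^2)\le\frac{\rho_1}2r^2 .
\]
So Lemma \ref{lem:interp} applies for small $\delta$ and large $n$. We have $|\dot z|^2=\kappa$ and $\ddot z+\sfp=(\rho_1\vartheta,0)$. Lemma \ref{lem:cold}(i) and \eqref{eq:stlsi} give
\[
\Bigl(1-\frac{2c_\partial}{T\sqrt\rho}\Bigr)\Bigl(\frac{\rho_1}2-e_0+\frac\kappa2\Bigr)\le a\kappa+\frac b\rho\rho_1^2\vartheta^2 .
\]
Let $\delta\downarrow0$ and $\rho_1\downarrow\rho$, and let $T\to\infty$ if $c_\partial\ne0$. We obtain
\[
1\le\bigl(a-\tfrac12\bigr)(1-\vartheta)^2+2b\vartheta^2\qquad\text{for all }\vartheta\in\RR .
\]
The values $\vartheta=0,1$ give $a\ge3/2$ and $b\ge1/2$. Minimizing over $\vartheta$ gives $(a-3/2)(2b-1)\ge1$.
\end{proof}

Taking $a=b$ gives the lower bound $1+\sqrt3/2$ stated in the introduction.

\subsection{Optimality of the exponent}

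\begin{theorem}\label{thm:opt-hyper}
For all $\gamma,\rho,T>0$,
\begin{equation}\label{eq:lower}
\sup\frac{\Ent_\mu(\Pt_Th)}{\log\|h\|_\infty}\ge\e^{-\lambda_*T},
\end{equation}
where the supremum is over $U\in\cU_\rho$ with bounded Hessian and bounded probability densities $h\not\equiv1$. Consequently, the lower bound in \eqref{eq:renyi} holds. Moreover, if $1<p\le q<\infty$ and $\|\Pt_T\|_{p\to q}\le1$ for all such $U$, then $q\le\e^{\lambda_*T}p$.
\end{theorem}

\begin{proof}
The lower bound in \eqref{eq:renyi} follows from \eqref{eq:lower} and $\Ent_\mu(h)\le\Ren_q(h)\le\log\|h\|_\infty$. For the last assertion, \eqref{eq:duality} and \eqref{eq:renyistep} give $\Ren_{p'}(\Pt_Th)\le\frac pq\Ren_{q'}(h)$. Thus \eqref{eq:lower} forces $p/q\ge\e^{-\lambda_*T}$.

We prove \eqref{eq:lower}. By scaling, take $\gamma=1$. Fix $\rho_1>\rho$, define $\lambda,\beta,\omega,\vartheta$ by \eqref{eq:parameters} with $\rho_1$ in place of $\rho$, and put $\alpha=\lambda/2=\rho_1\vartheta$. We shall apply Lemma \ref{lem:interp} with $\bar r(t)=\e^{-\alpha t}$ and a small fixed $\delta$.

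For a finitely supported positive measure $\sfm$ on $\RR$, regard $L^2(\sfm;\mathbb C)$ as a real Euclidean space. Let $x_\sfm(t)$ be the function $k\mapsto\e^{(-\alpha+ik)t}$, and let $\sfp_\sfm=-\ddot x_\sfm-\dot x_\sfm$. Then
\begin{gather*}
\sfp_\sfm(t)\cdot x_\sfm(t')=\e^{-\alpha(t+t')}B_\sfm(t'-t),\\
B_\sfm(\tau):=\int\bigl[(\alpha\beta+k^2)\cos k\tau-(\beta-\alpha)k\sin k\tau\bigr]\ud\sfm(k).
\end{gather*}
The trajectory will have a slow and a fast component of this form.

\medskip
\noindent\emph{Step 1: the slow component.}
Let
\[
\sfm_\infty(\mathrm dk)=\frac{(2-\vartheta)\alpha^3}{\pi(\alpha^2+k^2)^2}\ud k,\qquad\sfa=\frac{\alpha\vartheta}{1-\vartheta}.
\]
We have $\int\cos k\tau\ud\sfm_\infty=(1-\frac\vartheta2)(1+\alpha|\tau|)\e^{-\alpha|\tau|}$. Differentiating twice in $\tau$ gives
\begin{equation}\label{eq:B}
B_{\sfm_\infty}(\tau)=\frac{\rho_1}2\vartheta(2-\vartheta)\,\e^{-\alpha|\tau|}\bigl[1+\lambda(1-\lambda)\tau_-\bigr]\le\frac{\rho_1}2\vartheta(2-\vartheta)\,\e^{-\alpha\tau},
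\end{equation}
where $\tau_-=\max\{-\tau,0\}$. Moreover,
\begin{equation}\label{eq:moments}
\int(\alpha^2+k^2)\ud\sfm_\infty=(2-\vartheta)\alpha^2,\qquad\int\frac{\sfa^2(\alpha^2+k^2)}{(\sfa+\alpha)^2+k^2}\ud\sfm_\infty=\frac{(2-\vartheta)\alpha^2\sfa^2}{(\sfa+\alpha)(\sfa+2\alpha)}=\alpha^2\vartheta^2 .
\end{equation}

Approximate $\sfm_\infty$ by finitely supported measures $\sfm$, in the sense that $(1+k^2)\sfm\to(1+k^2)\sfm_\infty$ narrowly. Multiplying $\sfm$ by a factor tending to $1$, we arrange that the second integral in \eqref{eq:moments}, taken against $\sfm$, is exactly $\alpha^2\vartheta^2$. The functions $B_\sfm$ are uniformly bounded and converge locally uniformly. So \eqref{eq:B} gives, uniformly in $t\in[0,T]$ and $t'\ge0$,
\begin{equation}\label{eq:px}
\sfp_\sfm(t)\cdot x_\sfm(t')\le\frac{\rho_1}2\vartheta(2-\vartheta)\e^{-\lambda t'}+o(1).
\end{equation}

\medskip
\noindent\emph{Step 2: the descent set.}
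Let $y(t)=\int_0^\infty\sfa\,\e^{-\sfa r}x_\sfm(t+r)\ud r$. Then $\dot y=\sfa(y-x_\sfm)$, and our normalization gives
\[
|\dot y(t)|=\alpha\vartheta\e^{-\alpha t},\qquad|x_\sfm(t)-y(t)|=(1-\vartheta)\e^{-\alpha t}.
\]
For $t'\in[0,T]$, consider the curve that runs straight from $x_\sfm(t')$ to $y(t')$ and then follows $y$ to the origin. Its length is $\e^{-\alpha t'}=\bar r(t')$. Label each of its points by the remaining length $r$. These curves form a descent set $\cC$.

Since $\sfa/(\sfa+\lambda)=\vartheta/(2-\vartheta)$, averaging \eqref{eq:px} gives
\[
\sfp_\sfm(t)\cdot y(t')\le\frac{\rho_1}2\bigl(\vartheta\e^{-\alpha t'}\bigr)^2+o(1)\qquad(t'\ge0).
\]
On the straight piece, interpolate linearly between this bound and \eqref{eq:px}. Up to $o(1)$, the result is the tangent line to $r\mapsto\rho_1r^2/2$ at $r=\vartheta\e^{-\alpha t'}$. Hence
\begin{equation}\label{eq:pC}
\sfp_\sfm(t)\cdot y\le\frac{\rho_1}2r^2+o(1)\qquad\text{for all }(y,r)\in\cC,\ t\in[0,T].
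\end{equation}

\medskip
\noindent\emph{Step 3: the fast component.}
Set $\kappa=\lambda\rho_1/(2\beta)-|\dot x_\sfm(0)|^2$. By \eqref{eq:moments} and \eqref{eq:parameters},
\[
\kappa\to\frac{\lambda\rho_1}2\Bigl(\frac1\beta-1+\frac{\lambda^2}{\omega^2}\Bigr)=\frac{\rho_1}2\frac{\lambda^2}{\omega^2}=\frac{\rho_1}2(1-\vartheta)^2=:\kappa_\infty>0 .
\]
For a large integer $n$, let $k_j=j/T$ and
\[
\sfn=\frac\kappa n\sum_{j=n+1}^{2n}\frac{\delta_{k_j}}{\alpha^2+k_j^2},\qquad z=(x_\sfm,x_\sfn),\qquad\sfp=-\ddot z-\dot z .
\]
We identify the slow space with the first factor. From now on, $o(1)$ denotes a quantity that becomes uniformly small when we first take $\sfm$ close to $\sfm_\infty$ and then take $n$ large.

By the choice of $\kappa$, we have $|\dot z|^2=\lambda e/\beta$. Hence
\begin{equation}\label{eq:energy}
\sfp\cdot\dot z=-\beta|\dot z|^2=\dot e .
\end{equation}
Since $|x_\sfn|=O(1/n)$, condition (c) holds for large $n$. Uniformly in $\tau$,
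\begin{equation}\label{eq:Bn}
B_\sfn(\tau)=\frac\kappa n\sum_{j=n+1}^{2n}\cos k_j\tau+O(1/n).
\end{equation}
Put $B=B_\sfm+B_\sfn$. Then $B(0)=\frac{\rho_1}2\vartheta(2-\vartheta)+\kappa_\infty+o(1)=\frac{\rho_1}2+o(1)$. So $\ell_t(0)=\e^{-\lambda t}(\rho_1/2-B(0))=o(1)$, and (b) follows from \eqref{eq:pC}.

\medskip
\noindent\emph{Step 4: convexity along the trajectory.}
We have $e(t')-\ell_t(z(t'))=\e^{-\lambda t}\Delta(t'-t)$, where
\[
\Delta(\tau)=\frac{\rho_1}2\bigl(\e^{-\lambda\tau}-1\bigr)+B(0)-\e^{-\alpha\tau}B(\tau).
\]
By \eqref{eq:energy}, $\Delta(0)=\Delta'(0)=0$. For $0<|\tau|\le T$, the sum in \eqref{eq:Bn} is at most $\pi T/|\tau|$ in absolute value. Together with \eqref{eq:B}, this gives
\[
\Delta(\tau)\ge\kappa_\infty\e^{-\lambda T}-\frac{\pi\kappa T\e^{\alpha T}}{n|\tau|}-o(1).
\]
So there is a constant $u_0$, independent of $n$, such that $\Delta\ge\frac12\kappa_\infty\e^{-\lambda T}$ for $Tu_0/n\le|\tau|\le T$. On the remaining range, with $\sfm$ fixed and $n\to\infty$,
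\[
\Delta(Tu/n)\longrightarrow\kappa\int_1^2(1-\cos ku)\ud k\qquad\text{in }C^2([-u_0,u_0]).
\]
The limit is positive for $u\ne0$ and has positive second derivative at $0$. Since $\Delta(0)=\Delta'(0)=0$, for each large $n$ there is $c>0$ such that $\Delta(\tau)\ge c\tau^2$ on $[-T,T]$. As $\sfp$ is Lipschitz, (a) follows.

\medskip
\noindent\emph{Step 5: conclusion.}
Lemma \ref{lem:interp} provides a model function $f$ with $\ddot z+\dot z+\nabla f(z)=0$ on $[0,T]$ and
\[
\mathcal E(t)=\frac{\rho_1}2\Bigl(1+\frac\lambda{2\beta}\Bigr)\e^{-\lambda t}-e_0,\qquad0\le e_0\le\frac{\rho_1\delta^2}2 .
\]
By Lemma \ref{lem:cold}(ii), the supremum in \eqref{eq:lower} is at least $\mathcal E(T)/\mathcal E(0)$. This ratio tends to $\e^{-\lambda T}$ as $\delta\downarrow0$. Finally, $\lambda=\lambda_*(1,\rho_1)\to\lambda_*(1,\rho)$ as $\rho_1\downarrow\rho$.
\end{proof}

\end{document}
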